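# Learning Proper Equilibria of Zero-Sum Games from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play in zero-sum games is known to find Nash equilibria. A Nash strategy can be weakly dominated, however, and it can waste the advantage given by an opponent's mistake. Myerson's proper equilibrium removes these defects, but existing methods for finding one require the exact payoffs. We show that it can be learned. We give a no-regret rule for finite two-player zero-sum games with perfect recall, in which each player observes only its own moves and its own noisy payoff. One round takes time linear in the size of that player's decision tree. In self-play, the strategies actually used converge almost surely to a proper equilibrium of the normal form. The analysis adapts an argument developed for the NDCG ranking measure: mistakes that vanish logarithmically break ties of every order, and their effect stays above the sampling noise. We characterize the rates at which the rule's mistakes may vanish. A variant learns an extensive-form perfect equilibrium from the same feedback, where the previous iterative method needed exact gradients.

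## 1 Introduction

Learning in two-player zero-sum games is a basic subject in machine learning, and regret minimization in self-play is the standard approach to large games of imperfect information [22]. Its guarantees concern Nash equilibria. A game often has many of these, so it matters which one is learned.

All minimax strategies earn the value of the game against a perfect opponent. They can behave very differently against an imperfect one. Equilibrium refinements choose among them by introducing rare mistakes, called trembles. Selten's extensive-form perfect equilibrium [19] puts a tremble at every decision.

We focus on Myerson's *proper equilibrium* [16], in which a costlier mistake is infinitely less likely than a cheaper one. It uses no weakly dominated strategy, and it induces a quasi-perfect, hence sequential, equilibrium of the game tree [6]. In a zero-sum game it is unique up to payoff equivalence. It first secures the value, then makes the opponent's cheapest mistake as costly as possible, then the next cheapest, and so on [7, 17].

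When the payoffs are known exactly, proper equilibria of zero-sum game trees can be computed by a sequence of linear programs [15], as can several other refinements [8]. Iterative methods were developed because linear programming scales poorly. Those in [9, 13] keep the trembles fixed and so solve a perturbed game. The closest result to ours is due to Bernasconi, Marchesi and Trovò [2], whose last iterate converges to an exact extensive-form perfect equilibrium. Their method uses exact payoff gradients and does not address properness. A separate line of work proves convergence from a player's own realized payoffs [14, 4], but only to Nash or smoothed equilibria.

To our knowledge, three questions have remained open.

- Can a learning rule converge to a proper equilibrium with little work per round? The definition compares exponentially many pure strategies, and we know of no such rule even with exact gradients.
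- Can exact perfect or proper equilibria be learned from noisy play? They are discontinuous in the payoffs, and they are decided by events whose probability tends to zero.
- How quickly may the trembles vanish?

Our approach comes from the analysis of NDCG by Wang et al. [20]. That ranking measure has the same limit for all ranking functions, yet it orders them reliably. Their proof compares the measure with a deterministic proxy. Two proxies differ by a leading term $a/\log^K n$, while the sampling error is polynomially small. The signal therefore wins whatever the unknown order $K$ is.

Minimax strategies are tied in the same way. Suppose that in round $n$ the opponent makes a mistake of cost $c$ with probability proportional to $(\log n)^{-c}$. These mistakes contribute a multiple of $\sum_c a_c(\log n)^{-c}$ to the payoff difference of two strategies, and the first nonzero term decides the comparison.

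Two new difficulties arise in a game. The costs move, because both players are learning. Also, a softmax that produces such mistakes regularizes the player's own choice, and this effect overwhelms the terms we want to detect. We handle the first with a decomposition into finitely many directions, and the second by using two temperatures.

Several ingredients are known. Our score update is of the kind used in individual Q-learning [14], and our Lyapunov function is of the kind used in [11]. That exponential penalties select lexicographic optima is known for a single optimizer with exact data [5, 1]. Efficient softmax over the pure strategies of a tree appears in [10].

### 1.1 Our Results

Each player keeps one vector of scores. It usually plays a cold softmax of these scores and occasionally a warm one. The warm softmax discounts a mistake of cost $c$ by $\varepsilon_t^{\,c}$.

Our main result is that with the logarithmic discount $\varepsilon_t=1/\log(2+t)$, self-play converges almost surely to a proper equilibrium in every finite zero-sum game with perfect recall. No averaging of strategies is needed. We also identify the limit, which is the proper equilibrium of maximum entropy.

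We then give a necessary and sufficient condition on the discount for this convergence. Next we show that a variant with logarithmic trembles at each decision converges to an extensive-form perfect equilibrium. Finally, we prove that the main rule has sublinear regret against any opponent.

Section 2 defines the model and the rule. Section 3 states the theorems, and Section 4 gives three small games that show their limits. The proofs are in Appendices A–E.

## 2 Preliminaries

Fix a finite two-player game tree with perfect recall, possibly with chance moves. At a leaf, player 1 receives a random payoff $r\in[0,1]$ whose law depends on the leaf, and player 2 receives $1-r$. Matrix games are a special case.

A *sequence* of a player is either $\emptyset$ or a pair $(I,a)$ of an information set and an action there. It stands for the player's own actions up to and including $a$. An information set is a *child* of the sequence leading to it. Let $\Sigma_1,\Sigma_2$ be the sets of sequences, and let $U,V$ be the sets of reduced pure strategies.

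We identify $u\in U$ with the vector in $\{0,1\}^{\Sigma_1}$ that marks the sequences it follows. The *plan* of a mixed strategy $\mu\in\Delta(U)$ is $\sum_u\mu_u u$. Plans form polytopes $X$ and $Y$. There are nonnegative matrices $M_1,M_2$ such that the expected payoffs are $x^\top M_1y$ and $y^\top M_2x$. These sum to one, so for all plans

$$\langle x-x',M_1(y-y')\rangle+\langle y-y',M_2(x-x')\rangle=0. \tag{1}$$

The normal form is the matrix $A_{uv}=u^\top M_1v\in[0,1]$. Nash equilibria are the zeros of

$$\operatorname{gap}(x,y)=\max_{x'\in X}x'^\top M_1y+\max_{y'\in Y}y'^\top M_2x-1 .$$

**Definition 1** ([16]). A fully mixed pair $(\mu,\pi)$ is *$\delta$-proper* if the following holds for both players: whenever one pure strategy earns strictly less than another against the opponent's mixture, its probability is at most $\delta$ times that of the other. A *proper equilibrium* is a limit of $\delta$-proper pairs with $\delta\to0$.

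Call $\pi\in\Delta(V)$ *lexicographically optimal* if the vector $A\pi$, sorted in nonincreasing order, is lexicographically smallest. For $\mu\in\Delta(U)$, use the vector $\mathbf 1-A^\top\mu$ instead.

**Fact 1** ([7, Section 3.5], [17]). A pair of mixed strategies in a zero-sum matrix game is a proper equilibrium if and only if both are lexicographically optimal.

Let $\mathcal P\subseteq X\times Y$ be the set of plans of proper equilibria. Each player's lexicographically optimal strategies form a polytope (Claim 1), so exactly one has maximum Shannon entropy. Let $(x^\circ,y^\circ)\in\mathcal P$ be the plans of these two strategies.

The game is played repeatedly. In round $t$ the players use plans $x_t,y_t$ and randomize independently. A player knows $t$ and the tree of its own information sets. It observes only its own last sequence $\sigma_t$ and its own payoff $r_t$.

We describe the rule for player 1. Player 2 does the same with its own payoffs. Set

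$$\alpha_t=t^{-7/12},\qquad \lambda_t=t^{-1/12},\qquad \eta_t=t^{-1/24}.$$

The scores $G_t\in\mathbb R^{\Sigma_1}$ start at $G_1=0$ and follow

$$G_{t+1}=(1-\alpha_t)G_t+\alpha_t\hat g_t,\qquad \hat g_t(\sigma)=\frac{r_t\,\mathbb 1[\sigma=\sigma_t]}{x_t(\sigma)}. \tag{2}$$

The probability of a leaf is the product of its chance probability and the two plan coordinates leading to it. Hence the conditional mean of $\hat g_t$ is $M_1y_t$.

For $f\in\mathbb R^U$ and $T>0$, let $B_T(f)$ be the distribution proportional to $\exp(f_u/T)$. Fix any mixed strategy $\nu$ whose plan has all coordinates positive.

**Definition 2.** A *discount* is a nonincreasing sequence $\varepsilon_t\in(0,1)$ with $\log(\varepsilon_t/\varepsilon_{t+1})=O(t^{-11/12})$. Its temperature is $\tau_t=1/\log(1/\varepsilon_t)$. With $f_u=\langle u,G_t\rangle$, the *two-temperature rule* plays

$$(1-\lambda_t)\big[(1-\eta_t)B_{\lambda_t}(f)+\eta_tB_{\tau_t}(f)\big]+\lambda_t\nu. \tag{3}$$

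Constant, logarithmic and polynomial sequences are all discounts. The definition implies $\lambda_t=O(\tau_t)$.

The set $U$ never has to be listed. Compute, from the bottom of the tree,

$$Z(\sigma)=e^{G_t(\sigma)/T}\prod_{I\text{ child of }\sigma}\ \sum_a Z(I,a).$$

Expanding the products gives $Z(\emptyset)=\sum_u e^{f_u/T}$. Choosing $a$ at $I$ with probability proportional to $Z(I,a)$ then samples from $B_T(f)$, and multiplying these probabilities down the tree gives its plan. A round thus takes $O(|\Sigma_1|)$ arithmetic operations and exponentials.

Throughout, $C,c>0$ may change from line to line. They depend only on the game and the rule. Unmarked norms and distances are Euclidean.

## 3 Main Results

Section 3.1 treats the logarithmic discount, and Section 3.2 determines which other discounts work. Section 3.3 concerns extensive-form perfection. In these three sections both players use the same rule. Section 3.4 allows an arbitrary opponent.

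### 3.1 The Logarithmic Discount

The following mode of convergence is modeled on the consistent distinguishability of [20].

**Definition 3.** A statement about round $n$ holds *consistently* if, for all large $N$, the probability that it fails for some $n\ge N$ is at most $\exp(-N^{1/13})$.

Such a statement almost surely holds in all but finitely many rounds. We first note that the discount plays no role in reaching the set of Nash equilibria.

**Theorem 1.** For every game and every discount, $\operatorname{gap}(x_n,y_n)\le Cn^{-1/24}$ consistently.

In particular, all minimax strategies earn the same limiting payoff against either learner. Limiting payoffs thus give no reason to prefer one of them. The lower-order terms do, and they survive the noise.

**Theorem 2.** Let $\varepsilon_t=1/\log(2+t)$. In every game,

$$\operatorname{dist}\big((x_n,y_n),\mathcal P\big)\le \frac{C}{\log\log n}$$

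consistently. Moreover, $(x_n,y_n)\to(x^\circ,y^\circ)$ almost surely.

Both theorems are proved in Appendix A.

Convergence of plans determines a player's limiting behavior at every information set that its own limiting strategy does not exclude. This includes the sets that are reached only after an opponent's mistake.

### 3.2 Characterization of Feasible Discounts

A somewhat faster discount improves the rate.

**Theorem 3.** Let $\varepsilon_t=(1+t)^{-\beta}$ with $0<\beta<1/24$. Then Theorem 2 holds with the bound $C/\log n$.

Call a discount *feasible* if $\operatorname{dist}((x_n,y_n),\mathcal P)\to0$ almost surely in every game.

**Theorem 4.** A discount is feasible if and only if

$$\varepsilon_t\to0\qquad\text{and}\qquad \limsup_{t\to\infty}\frac{\log(1/\varepsilon_t)}{\log t}\le\frac1{24}. \tag{4}$$

Under (4), play converges almost surely to $(x^\circ,y^\circ)$. If the second condition fails, there is a $2\times2$ game in which, almost surely, the probability of a weakly dominated action does not tend to zero.

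The proofs are in Appendix D.

The critical discount $t^{-1/24}$ equals $\lambda_t/\eta_t$. Below it, the rarest mistakes have less effect than the smoothing in the cold softmax. The number $1/24$ comes from our parameter choices, which we have not optimized. Methods that aim only at Nash equilibria have better exponents than Theorem 1 [4].

Theorem 4 also explains the two temperatures. Making them equal amounts to taking $\varepsilon_t=\exp(-t^{1/12})$, which is not feasible.

### 3.3 A Version for Extensive-Form Perfection

Extensive-form perfection does not follow from properness, and it needs different trembles. Let $k_I$ be the number of actions at $I$. The *$\varepsilon$-perturbed game* requires each of them to have probability at least $\varepsilon/k_I$. Any limit of its equilibria as $\varepsilon\to0$, taken in behavior strategies, is an extensive-form perfect equilibrium [19].

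The *behavioral rule* uses the scores (2) and $\varepsilon_t=1/\log(2+t)$. From the bottom of the tree it computes

$$Q(I,a)=G_t(I,a)+\sum_{J\text{ child of }(I,a)}W(J),$$

$$W(I)=(1-\varepsilon_t)\lambda_t\log\sum_a e^{Q(I,a)/\lambda_t}+\frac{\varepsilon_t}{k_I}\sum_aQ(I,a). \tag{5}$$

At $I$ it plays $a$ with probability $(1-\varepsilon_t)B_{\lambda_t}(Q(I,\cdot))_a+\varepsilon_t/k_I$.

**Theorem 5.** In every game, the behavior strategies of the behavioral rule converge almost surely, at every information set, to an extensive-form perfect equilibrium.

The proof is in Appendix E.

This extends the convergence guarantee of [2] from exact gradients to bandit feedback. As in [2], the regularization must be smaller than a game-dependent power of the tremble. Here the sampling error must be smaller too. A logarithmic tremble meets both requirements in all games at once.

### 3.4 Results for General Opponents

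The main rule remains safe when the opponent does not follow it.

**Theorem 6.** Let player 1 use the two-temperature rule with any discount, and let $y_t$ depend arbitrarily on the past. Almost surely,

$$\max_{x\in X}\sum_{t=1}^n(x-x_t)^\top M_1y_t\le O(n^{23/24}).$$

The proof is in Appendix E.

## 4 Examples

The row player maximizes in each of the following games:

$$A^{(1)}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}1&1\\0&1\\ \tfrac12&0\end{pmatrix},\qquad A^{(3)}_\delta=\begin{pmatrix}\tfrac12+\delta&\tfrac12\\0&\tfrac14\end{pmatrix}.$$

In $A^{(1)}$, every column strategy is minimax, but the second column is weakly dominated. The column player can notice this only when the row player errs. If the discount decays too quickly, the second column is never abandoned. This is the game in Theorem 4.

In $A^{(2)}$, putting probability $s$ on the second column gives the row payoffs $(1,s,(1-s)/2)$. Every $s$ is minimax and undominated, and only $s=1/3$ is proper. For the discounts of Theorems 2 and 3, Appendix D shows that the learned probability is almost surely

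$$\frac13-\Big(\frac{2\log2}{3}+o(1)\Big)\tau_n. \tag{6}$$

So the logarithmic rates in those theorems are exact for this rule.

In $A^{(3)}_\delta$, take Bernoulli payoffs. The proper column strategy is the first column when $\delta=0$ and the second when $\delta>0$. For any rule and any fixed $n$, the law of the first $n$ rounds is continuous in $\delta$ in total variation. No rule can therefore approach proper equilibria uniformly over games, and game-dependent bounds are unavoidable.

## Appendix A. Proof of Theorem 2: the Key Lemmas

We treat both rules together. A rule with scores (2) is *smooth* if $x_t=\nabla\Phi_t(G_t)$ for convex functions $\Phi_t$ on $\mathbb R^{\Sigma_1}$ with the following properties, for all $t$ and $G$.

- **(P1)** $\nabla\Phi_t(G)\in X$, and each of its coordinates is at least $c\lambda_t$.
- **(P2)** $\nabla\Phi_t$ is $(C/\lambda_t)$-Lipschitz.
- **(P3)** $\|\nabla\Phi_{t+1}(G)-\nabla\Phi_t(G)\|\le C(1+\|G\|)/(t\lambda_t)$.

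We write $\Psi_t$ for the corresponding functions of player 2.

**Lemma 1.** The two-temperature rule with any discount is smooth. So is the behavioral rule.

The next object plays the part of the pseudo-expectation in [20].

**Definition 4.** A *pseudo-equilibrium* at round $n$ is a pair satisfying

$$x_n^*=\nabla\Phi_n(M_1y_n^*),\qquad y_n^*=\nabla\Psi_n(M_2x_n^*).$$

**Lemma 2.** For smooth rules the pseudo-equilibrium exists and is unique. Moreover, consistently,

$$\|x_n-x_n^*\|+\|y_n-y_n^*\|\le Cn^{-1/24}.$$

**Lemma 3.** For the two-temperature rule, put

$$\rho_n=\tau_n+\eta_n+\max\big\{0,\ 1-\tau_n\log(\tau_nn^{1/24})\big\}.$$

Then $\operatorname{dist}((x_n^*,y_n^*),\mathcal P)\le C\rho_n$ for large $n$. If $\rho_n\to0$, then $(x_n^*,y_n^*)\to(x^\circ,y^\circ)$.

Lemma 2 removes the noise at a polynomially small cost. Lemma 3 shows that the remaining deterministic object breaks all ties correctly.

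We will use the standard fact that $B_T(f)$ maximizes $\langle q,f\rangle+T\operatorname{Ent}(q)$ over distributions $q$, where $\operatorname{Ent}$ is Shannon entropy. In particular,

$$\langle B_T(f),f\rangle\ge\max_uf_u-T\log|U|. \tag{7}$$

*Proof of Theorem 1.* At the pseudo-equilibrium, (3) is applied to the true payoff vector, whose entries lie in $[0,1]$. By (7), player 1 is within $\lambda_n\log|U|+\eta_n+\lambda_n$ of its best response payoff. The same argument applies to player 2. Since the gap is Lipschitz, Lemma 2 gives the result. ∎

*Proof of Theorem 2.* Here $\tau_n=1/\log\log(2+n)$, so $\tau_n\log(\tau_nn^{1/24})\to\infty$. Hence $\rho_n=O(1/\log\log n)$, and Lemmas 2 and 3 give both assertions. ∎

## Appendix B. Proofs of the Key Lemmas

*Proof of Lemma 1.* The function $T\log\sum_u\exp(\langle u,G\rangle/T)$ is convex, and its gradient is the plan of the corresponding softmax. This plan is a Lipschitz function of $G/T$, because its Jacobian is the covariance matrix of a $0/1$ vector. Let $\Phi_t$ combine two such functions and the linear function given by the plan of $\nu$, with the weights in (3).

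The $\nu$ term gives (P1), and $\lambda_t=O(\tau_t)$ gives (P2). From $t$ to $t+1$, the weights change by $O(1/t)$ and the inverse temperatures by $O(t^{-11/12})=O(1/(t\lambda_t))$. This gives (P3).

For the behavioral rule, evaluate (5) at $G$ and set

$$\Phi_t(G)=G(\emptyset)+\sum_{I\text{ child of }\emptyset}W(I).$$

This is a composition of convex nondecreasing functions, so it is convex. By the chain rule, its derivative in $G(\sigma)$ is the product of the action probabilities along $\sigma$. Its gradient is therefore the plan that is played. If $d$ bounds the depth, each coordinate is at least $c\varepsilon_t^d\ge c'\lambda_t$, which gives (P1).

Divide (5) by $\lambda_t$ and induct over the tree. Each $Q(I,a)/\lambda_t$ is a function of $(G/\lambda_t,\varepsilon_t)$ that is $C$-Lipschitz in the first argument and $C(1+\|G\|/\lambda_t)$-Lipschitz in the second. The same then holds for the plan, which gives (P2) and (P3). ∎

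*Proof of Lemma 2.* A convex function $\Phi$ with $L$-Lipschitz gradient satisfies

$$\frac{\|\nabla\Phi(G)-\nabla\Phi(G')\|^2}{2L}\le\Phi(G)-\Phi(G')-\langle\nabla\Phi(G'),G-G'\rangle\le\frac L2\|G-G'\|^2. \tag{8}$$

A pseudo-equilibrium exists by Brouwer's theorem. Given two of them, (8) shows that the two terms in (1) are at least $c\lambda_n\|x-x'\|^2$ and $c\lambda_n\|y-y'\|^2$. Their sum is zero, so the two pairs coincide.

Fix a large $n$. Write $\lambda=\lambda_n$, $x^*=x_n^*$, $y^*=y_n^*$ and $G^*=M_1y^*$. Let $m=n-\lceil n^{2/3}\rceil$ and consider $m\le t\le n$. In this range $\alpha_t\le2\lambda^7$. By (P1) and (2), $\|\hat g_t\|$ and $\|G_t\|$ are at most $C/\lambda$.

Put $\tilde x_t=\nabla\Phi_n(G_t)$, and define $\tilde y_t$ likewise. By (P3),

$$\|x_t-\tilde x_t\|+\|y_t-\tilde y_t\|\le\frac{Cn^{2/3}}{n\lambda^2}=C\lambda^2. \tag{9}$$

Define

$$D_t^1=\Phi_n(G_t)-\Phi_n(G^*)-\langle x^*,G_t-G^*\rangle,$$

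and let $D_t$ be the sum of $D_t^1$ and its analogue for player 2. The upper bound in (8) gives

$$D_{t+1}^1\le D_t^1+\alpha_t\langle\tilde x_t-x^*,\hat g_t-G_t\rangle+C\alpha_t^2/\lambda^3 .$$

Now split

$$\hat g_t-G_t=(\hat g_t-M_1y_t)+M_1(y_t-\tilde y_t)+M_1(\tilde y_t-y^*)-(G_t-G^*),$$

and take the inner product of each part with $\tilde x_t-x^*$.

- The first is a martingale difference bounded by $C/\lambda$.
- The second is at most $C\lambda^2$, by (9).
- The third cancels with the corresponding term of player 2, by (1).
- The fourth, with its minus sign, is at most $-D_t^1$, by convexity.

Since $\alpha_t/\lambda^3\le2\lambda^4$, we obtain

$$D_{t+1}\le(1-\alpha_t)D_t+\alpha_t\xi_t+C\alpha_t\lambda^2,$$

where the $\xi_t$ are martingale differences with $|\xi_t|\le C/\lambda$.

The gradients are bounded, so $D_m\le C/\lambda$. Also $\sum_{t=m}^{n-1}\alpha_t\ge1/\lambda$. Iterating gives

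$$D_n\le\frac C\lambda e^{-1/\lambda}+C\lambda^2+\sum_{t=m}^{n-1}w_t\xi_t,\qquad w_t=\alpha_t\prod_{i=t+1}^{n-1}(1-\alpha_i).$$

We have $\sum w_t\le1$, and hence $\sum w_t^2\le2\lambda^7$. By Azuma's inequality, the martingale sum exceeds $\lambda^2$ with probability at most

$$\exp\Big(-\frac{c\lambda^4}{\lambda^7\lambda^{-2}}\Big)=\exp(-cn^{1/12}).$$

Outside this event $D_n\le C\lambda^2$. The lower bound in (8) then gives $\|x_n-x^*\|^2+\|y_n-y^*\|^2\le C\lambda$. Finally, $\sum_{n\ge N}\exp(-cn^{1/12})\le\exp(-N^{1/13})$ for large $N$. ∎

Lemma 3 needs two claims, which are proved in Appendix C. The first identifies the leading term in a departure from a proper strategy.

**Claim 1.** Let $\hat\pi$ be lexicographically optimal. Suppose that $\hat\pi+sh\in\Delta(V)$ for some $s>0$, and that $Ah\ne0$. Then there is a row $w$ such that

$$(Ah)_w>0,\qquad\text{and}\qquad (A\hat\pi)_w\ge(A\hat\pi)_u\ \text{ whenever }(Ah)_u\ne0.$$

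Moreover, the set of lexicographically optimal strategies is $\{\pi\in\Delta(V):A\pi=A\hat\pi\}$.

The second is a form of the conformal decomposition in [18].

**Claim 2.** There is a finite set $\mathcal H\subset\{h\in\mathbb R^V:\mathbf 1^\top h=0,\ \|h\|_1=1\}$ with the following property. Every $z$ with $\mathbf 1^\top z=0$ can be written as $\sum_{h\in\mathcal H}s_hh$ with $s_h\ge0$, so that whenever $s_h>0$, each nonzero coordinate of $(h,Ah)$ has the same strict sign as that coordinate of $(z,Az)$.

*Proof of Lemma 3.* We treat player 2. The argument for player 1 uses the matrix $\mathbf 1\mathbf 1^\top-A^\top$. We drop the index $n$.

Let $\mu,\pi$ be the mixtures (3) at the pseudo-equilibrium, and let $f=A\pi$. Let $p=B_\lambda(-A^\top\mu)$ be the cold component of $\pi$. The other components have total weight at most $\eta+\lambda\le2\eta$. Together with (7), this gives

$$\|\pi-p\|_1\le4\eta,\qquad\|f-Ap\|_\infty\le2\eta,\qquad \mu^\top Ap\le\min_{q\in\Delta(V)}\mu^\top Aq+\lambda\log|V|. \tag{10}$$

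Let $\pi^\circ$ be the lexicographically optimal strategy of maximum entropy. Write $p-\pi^\circ=\sum_hs_hh$ by Claim 2. Adding any subset of these terms to $\pi^\circ$ gives a point of $\Delta(V)$, since each coordinate stays between those of $\pi^\circ$ and $p$.

We show that $s_h\le C\rho$ whenever $Ah\ne0$. Fix such an $h$ with $s=s_h>0$. Let $\kappa\in(0,1]$ be the smallest nonzero value of $|(Ah')_u|$ over $h'\in\mathcal H$ and $u\in U$. Put $\theta=s\kappa/2$ and $\bar\tau=\max\{\lambda,\tau\}\le C\tau$. We may assume

$$\theta\ge\max\{4\eta,\ \bar\tau\log(2|U|/\kappa)\}, \tag{11}$$

since otherwise $s\le C(\eta+\tau)$ already.

Take the row $w$ from Claim 1, and let $U^-=\{u:(Ah)_u<0\}$. The sign property in Claim 2 gives

$$(Ap)_w\ge(A\pi^\circ)_w+2\theta,\qquad (Ap)_u\le(A\pi^\circ)_u\le(A\pi^\circ)_w\quad(u\in U^-).$$

By (10) and (11), $f_w\ge\theta$, and $f_w-f_u\ge\theta$ for all $u\in U^-$. Both softmax components of $\mu$ have temperature at most $\bar\tau$. Therefore

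$$\sum_{u\in U^-}\mu_u\le|U|e^{-\theta/\bar\tau}\mu_w+\lambda\le\frac\kappa2\mu_w+\lambda .$$

Apply the last inequality of (10) to $q=p-sh$. Since $\|Ah\|_\infty\le1$,

$$\lambda\log|V|\ge s\,\mu^\top Ah\ge s\Big(\kappa\mu_w-\sum_{u\in U^-}\mu_u\Big)\ge s\Big(\frac\kappa2\mu_w-\lambda\Big).$$

By (11) we have $s\ge c\tau$, and $\tau$ is bounded above. Hence $\mu_w\le C\lambda/\tau$.

On the other hand, $f_w\ge\theta$ and $\max_uf_u\le1$. The warm component alone thus gives

$$\mu_w\ge(1-\lambda)\,\eta\, e^{(\theta-1)/\tau}/|U| .$$

Comparing the two bounds on $\mu_w$ and using $\eta/\lambda=n^{1/24}$, we find

$$\theta\le1-\tau\log(\tau n^{1/24})+C\tau .$$

This proves $s\le C\rho$.

Now let $b=\sum_{h:Ah\ne0}s_hh$, so that $\|b\|_1\le C\rho$. The strategy $p-b$ has the payoff vector $A\pi^\circ$, so it is lexicographically optimal. The distance bound follows from (10) and Fact 1.

Finally, suppose $\rho_n\to0$. The strategy $\pi^\circ+b$ has the same payoff vector as $p$, and $p$ maximizes $-\mu^\top Aq+\lambda\operatorname{Ent}(q)$. Hence

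$$\operatorname{Ent}(p)\ge\operatorname{Ent}(\pi^\circ+b)\to\operatorname{Ent}(\pi^\circ).$$

Every limit point of $p$ is therefore lexicographically optimal with entropy at least $\operatorname{Ent}(\pi^\circ)$, and so equals $\pi^\circ$. By (10), $\pi\to\pi^\circ$. ∎

## Appendix C. Proofs of the Technical Claims

*Proof of Claim 1.* Let $\ell=\max\{(A\hat\pi)_u:(Ah)_u\ne0\}$. Suppose no row at level $\ell$ has $(Ah)_u>0$, and move slightly from $\hat\pi$ in direction $h$. Entries of $A\hat\pi$ above $\ell$ do not change, and entries below $\ell$ stay below it. No entry at $\ell$ increases, and at least one decreases. The sorted vector becomes lexicographically smaller, a contradiction.

Now let $\pi'$ also be lexicographically optimal, and suppose $A\pi'\ne A\hat\pi$. Apply the first part with $h=\pi'-\hat\pi$. Over the rows where the two vectors differ, the maximum of $A\pi'$ then strictly exceeds the maximum of $A\hat\pi$. Exchanging the two strategies gives the reverse strict inequality, a contradiction. Conversely, any strategy with payoff vector $A\hat\pi$ is lexicographically optimal by definition. ∎

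*Proof of Claim 2.* Fix a pattern of signs in $\{+,-,0\}$ for the coordinates of $(z,Az)$. Consider the vectors $h$ with $\mathbf 1^\top h=0$ for which the corresponding coordinates of $(h,Ah)$ are nonnegative, nonpositive and zero. They form a polyhedral cone, which has finitely many generators by the Minkowski–Weyl theorem. Let $\mathcal H$ collect the normalized generators over all patterns. Each $z$ lies in the cone of its own pattern, and we expand it in the generators of that cone. ∎

## Appendix D. Proofs for Other Discounts

*Proof of Theorem 3.* Here $\tau_n=1/(\beta\log(1+n))$, so $\tau_n\log(\tau_nn^{1/24})\to1/(24\beta)>1$. Hence $\rho_n=O(1/\log n)$, and Lemmas 2 and 3 apply. ∎

*Proof of Theorem 4.* Condition (4) says that $\tau_n\to0$ and $\liminf\tau_n\log n\ge24$. Since then $\tau_n\log\tau_n\to0$, it implies $\rho_n\to0$. Sufficiency and the identity of the limit follow from Lemmas 2 and 3.

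For necessity, Lemma 2 lets us work with pseudo-equilibria. We keep the notation $\mu,\pi,p,f$ from the proof of Lemma 3, and write $s=\pi_2$.

Suppose the second condition fails. Then for some $\delta>0$ we have $\varepsilon_n\le n^{-(1+\delta)/24}$ along a subsequence. Take the game $A^{(1)}$, where $f=(1,s)$, and assume that $s\to0$ along this subsequence. For large $n$ in it,

$$\mu_2\le e^{-(1-s)/\lambda}+\eta\,\varepsilon_n^{1-s}+\lambda\le3\lambda .$$

The losses of the two columns differ by $\mu_2$, so $p_2/p_1=e^{-\mu_2/\lambda}\ge e^{-3}$. By (10), this contradicts $s\to0$. Thus the probability of the dominated column does not tend to zero.

For the first condition, take $A^{(2)}$ and assume $s\to1/3$. Then $p_2\to1/3$, so

$$\mu_2-\tfrac12\mu_3=\lambda\log(p_1/p_2)=O(\lambda).$$

For $i=2,3$ we eventually have $f_i\le1/2$, while $f_1=1$. Hence $\mu_i=(1-\lambda)\eta B_\tau(f)_i+O(\lambda)$. Also $B_\tau(f)_3\ge\varepsilon_n/3$. Dividing by $(1-\lambda)\eta B_\tau(f)_3$ gives

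$$\exp\Big(\frac{3s-1}{2\tau}\Big)=\frac{B_\tau(f)_2}{B_\tau(f)_3}=\frac12+O\Big(\frac{n^{-1/24}}{\varepsilon_n}\Big). \tag{12}$$

If $\varepsilon_n\not\to0$, then $\varepsilon_n$ and $\tau_n$ are bounded below. The left side of (12) then tends to $1$ and the right side to $1/2$, a contradiction. ∎

For the discounts of Theorems 2 and 3, we do have $s\to1/3$, and the error term in (12) vanishes. Solving for $s$ and applying Lemma 2 with $n^{-1/24}=o(\tau_n)$ proves (6).

## Appendix E. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $X^\varepsilon,Y^\varepsilon$ be the sets of plans in the $\varepsilon$-perturbed game. They are polytopes, defined by the additional constraints $x(I,a)\ge(\varepsilon/k_I)x(\sigma)$ for $I$ a child of $\sigma$. Let $\operatorname{gap}_\varepsilon$ be the gap with maxima over these polytopes, and let $E_\varepsilon$ be its zero set in $X^\varepsilon\times Y^\varepsilon$.

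Replacing $\lambda_n\log\sum\exp(\cdot/\lambda_n)$ by a maximum in (5) turns $\Phi_n(G)$ into $\max_{x\in X^{\varepsilon_n}}\langle x,G\rangle$. The two functions differ by at most $C\lambda_n$. By convexity,

$$\langle\nabla\Phi_n(G),G\rangle\ge\Phi_n(G)-\Phi_n(0)\ge\max_{x\in X^{\varepsilon_n}}\langle x,G\rangle-C\lambda_n .$$

Thus $\operatorname{gap}_{\varepsilon_n}(x_n^*,y_n^*)\le C\lambda_n$.

Let $\omega(\varepsilon)$ be the least nonnegative constant such that

$$\operatorname{dist}(z,E_\varepsilon)\le\omega(\varepsilon)\operatorname{gap}_\varepsilon(z)\qquad\text{for all }z\in X^\varepsilon\times Y^\varepsilon .$$

Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. Since $\operatorname{gap}_\varepsilon$ is a maximum of finitely many affine functions, $\omega(\varepsilon)$ is finite.

By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic on $(0,1)$. A semialgebraic function of one variable grows at most polynomially at infinity [3, Section 2.6]. So there is a $K$ with $\omega(\varepsilon)\le\varepsilon^{-K}$ for small $\varepsilon$, and

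$$\operatorname{dist}\big((x_n^*,y_n^*),E_{\varepsilon_n}\big)\le Cn^{-1/12}\log^Kn .$$

By Lemma 2, almost surely the played plans, the pseudo-equilibrium and some point of $E_{\varepsilon_n}$ are eventually within $O(n^{-1/24})$ of each other. Action probabilities are ratios of plan coordinates, with denominators at least $c/\log^dn$, where $d$ bounds the depth. The three behavior profiles therefore differ by $o(1)$.

It remains to show that one of them converges. Treat $n$ as a real variable. The pseudo-equilibrium is the unique solution of finitely many equations built from arithmetic, $\exp$ and $\log$. Its action probabilities are thus definable in the real exponential field. That structure is o-minimal [21], so each definable function of one variable is eventually monotone. The probabilities are bounded, so they converge. Their limit is also a limit of equilibria of $\varepsilon_n$-perturbed games, and is therefore extensive-form perfect. ∎

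*Proof of Theorem 6.* By (2), $G_{t+1}=\sum_{i\le t}w_i\hat g_i$ with $w_i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ and $\sum_iw_i\le1$. Since $1/\alpha_{i+1}-1/\alpha_i\le1$, the weights increase with $i$, so $w_i\le\alpha_t$. The conditional means $M_1y_i$ are bounded. By Azuma's inequality, a coordinate of $\sum_iw_i(\hat g_i-M_1y_i)$ exceeds $1$ in absolute value with probability at most $2\exp(-c\lambda_t^2/\alpha_t)$. These bounds are summable, so $\sup_t\|G_t\|<\infty$ almost surely. The implied constants below may depend on this supremum.

Fix $u\in U$ and put $F_t(G)=\Phi_t(G)-\Phi_t(0)-\langle u,G\rangle$. By (3) and (7), $\langle u-x_t,G_t\rangle\le O(\eta_t)$. The upper bound in (8), together with $\alpha_t/\lambda_t^3\le\eta_t$, then gives

$$\langle u-x_t,\hat g_t\rangle\le\frac{F_t(G_t)-F_t(G_{t+1})}{\alpha_t}+O(\eta_t).$$

We have $F_t(G_t)=O(1)$. Integrating (P3) along the segment from $0$ to $G_{t+1}$ gives $|F_{t+1}(G_{t+1})-F_t(G_{t+1})|=O(1/(t\lambda_t))$. Summation by parts yields

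$$\sum_{t\le n}\langle u-x_t,\hat g_t\rangle\le O\Big(\frac1{\alpha_n}+\sum_{t\le n}\frac1{t\lambda_t\alpha_t}+\sum_{t\le n}\eta_t\Big)=O(n^{23/24}).$$

By Azuma's inequality and the Borel–Cantelli lemma, replacing $\hat g_t$ by $M_1y_t$ changes this sum by $O(n^{7/12}\log n)$ almost surely. The maximum over $X$ is attained in the finite set $U$, which completes the proof. ∎
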